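# Logarithmic Complexity of Newton-Type Algorithms for Gaussian Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear program $\min\{e^Tx \mid Ax=Ae,\ x\ge 0\}$, where $A$ is an $m\times n$ Gaussian matrix and $m/n$ is bounded away from 0 and 1. We consider algorithms that access $A$ only by solving Newton systems, with arbitrary nonnegative diagonal scalings and arbitrary right-hand sides. With probability tending to 1, $\Theta(\log n)$ systems are necessary and sufficient to find the optimal basis. The lower bound holds because the problem, although strictly complementary, behaves like a degenerate complementarity problem at every accuracy down to nearly $1/n$.

## 1 Introduction

Let $A$ be an $m\times n$ matrix with independent standard Gaussian entries, where $\alpha n\le m\le(1-\alpha)n$ for a fixed $\alpha>0$. We consider the problem

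$$\min\ e^Tx \quad\text{subject to}\quad Ax=Ae,\quad x\ge0, \tag{1}$$

in which $e=(1,\dots,1)^T$. This is one of the probabilistic models of Todd [16]. If $U=\ker A$ and $V=U^\perp$, the optimality conditions form the monotone linear complementarity problem (LCP)

$$x\in e+U,\qquad y\in e+V,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0. \tag{2}$$

Almost surely, (2) has a unique solution $(x^*,y^*)$, and the sets

$$B=\{i\mid x_i^*>0\},\qquad N=\{i\mid y_i^*>0\}$$

partition $\{1,\dots,n\}$, with $|B|=m$.

The iteration counts of interior-point codes have been observed to grow roughly like $\log n$ (see Lustig, Marsten, and Shanno [9]). The probabilistic analyses of Ye [19] and of Anstreicher, Ji, Potra, and Ye [1] give bounds that grow like powers of $n$, as does the heuristic analysis of Mizuno, Todd, and Ye [11]. Lower bounds such as that of Todd and Ye [17] concern specially constructed problems and particular families of algorithms. In this paper we determine, up to constant factors, the number of Newton systems that the best algorithm needs for (1).

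Our starting point is a theorem of Monteiro and Wright [12]. If an LCP has an index for which $x_i^*=y_i^*=0$ in every solution, then no algorithm in their standard framework converges superlinearly. This result would seem to have no bearing on (1). There is no such index here, and quadratic convergence is possible in the limit [20]. Moreover, Mizuno [10] and Sturm [15] obtained superlinear convergence on each fixed degenerate LCP by leaving the framework. We show that the obstruction nevertheless governs (1). At accuracy $\rho$, about $n\rho$ indices cannot yet be distinguished from degenerate ones, and no choice of scalings, right-hand sides, or step sizes avoids them.

Section 2 defines the class of algorithms and describes what any such algorithm knows after at most $\log n$ steps. Up to a small loss, a rescaling of $x^*-y^*$ is still an isotropic Gaussian vector.

In Section 3, we deduce that the root-mean-square error and the fraction of misclassified indices after $t$ systems are both at least $c^{t+1}$, as long as this number is at least $(\log n)^5/n$. Hence $\Omega(\log n)$ systems are needed to find $B$.

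Section 4 gives a matching upper bound. The algorithm halves its error bound with a constant number of systems and finds the exact solution with $O(\log n)$ systems. It is not an interior-point algorithm. It repeatedly estimates three index sets, as in [12, Section 3], and applies a damped Peaceman–Rachford iteration [7] to the undecided indices.

Conditioning a Gaussian matrix on the history of an iteration is a technique of Bolthausen [3] and of Bayati and Montanari [2]. For lower bounds on algorithms that use matrix–vector products, see Celentano, Montanari, and Wu [4] and Dereziński, Epperly, and Meyer [5]. Those bounds do not cover Newton systems, which can be arbitrarily ill conditioned.

We use the following notation. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We assume that $n$ is large, and "with high probability" means with probability tending to 1 as $n\to\infty$. Products, minima, and absolute values of vectors are componentwise, and $z_\pm=\max(\pm z,0)$. The norm is Euclidean, and $P_E$ is the orthogonal projection onto $E$. A *uniform* subspace is a random subspace whose law is invariant under rotations. We put

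$$\ell=\log n,\qquad s_*=\sqrt{\ell}/n,\qquad w=x^*+y^*,\qquad I(s)=\{i\mid w_i\le s\}.$$

Standard tail bounds for sums and for singular values of Gaussian matrices [18] are used without comment.

## 2 Newton-Type Algorithms: Distribution of the Solution

A *Newton system* asks for $(u,v)\in U\times V$ such that

$$\beta u+\gamma v=b. \tag{3}$$

Here $b\in\mathbb R^n$ is arbitrary, $\beta\ge0$, $\gamma\ge0$, and $\beta+\gamma>0$. The system is *admissible* if $\beta$ has at most $m$ zeros and $\gamma$ has at most $n-m$ zeros. Almost surely, any $m$ columns of $A$ are independent. It then follows from $u^Tv=0$ that every admissible system is nonsingular.

A *Newton-type algorithm* is any measurable procedure, possibly randomized, with the following properties.

(a) It knows $m$ and $n$, and it obtains information about $A$ only from the exact solutions of admissible Newton systems.

(b) Each triple $(\beta,\gamma,b)$, and each output, may depend in any way on the earlier solutions.

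(c) Its cost is the number of systems solved. Each right-hand side counts as one system.

The primal-dual Newton equations, feasible or infeasible, have the form (3) with $\beta=y^k$ and $\gamma=x^k$. Higher-order corrections, smoothing steps, and semismooth Newton steps also have this form.

Lagrange multipliers and products with $A$ or $A^T$ can be simulated with at most one system each. Indeed, $A=(AA^T)^{1/2}OP_V$, where $O$ is a uniformly distributed isometry from $V$ to $\mathbb R^m$ and $AA^T$ is independent of $(V,O)$. The algorithm can draw $AA^T$ itself and draw $O$ as needed, using $\beta=\gamma=e$ to project onto $V$.

The first lemma counts the nearly degenerate indices.

**Lemma 2.1** *With high probability, the following event $\mathcal G$ occurs:*

$$\min_i w_i\ge n^{-2},\qquad \|w\|^2\le Cn,\qquad |I(s)|\le Cns\quad\text{for } s\ge s_*, \tag{4}$$

$$|I(s)\cap B|\ge cns,\qquad |I(s)\cap N|\ge cns\quad\text{for } s_*\le s\le1. \tag{5}$$

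For the lower bound we may fix the random choices of the algorithm. Let $H_t$ be the list of the first $t$ solutions. Let $L_t\subseteq U$ and $L_t'\subseteq V$ be the spans of their $u$ and $v$ components, and let $F_t=(L_t+L_t')^\perp$. Then $U=L_t\oplus W$ for a subspace $W$ of $F_t$.

**Lemma 2.2** *Given $H_t$, the subspace $W$ has an almost everywhere positive density with respect to the uniform law in $F_t$. The $L^2$ norm of this density is at most $(3n)^{6t^2}$.*

These two lemmas are proved in the appendix. We now state the main result of this section.

**Theorem 2.3** *Let $t\le\ell$ and $\delta=n^{-5}$. There is a set $\Theta_t$, determined by $H_t$, of at most $\exp(C\ell^2)$ quadruples*

$$\theta=(x^\circ,y^\circ,\sigma,\tau)\in(e+L_t)\times(e+L_t')\times[\delta,2n]^2 .$$

*On an enlarged probability space, there are a random $\theta_t\in\Theta_t$, a random $g\in\mathbb R^n$, and an event $\mathcal A_t\subseteq\mathcal G$ with $\Pr(\mathcal G\setminus\mathcal A_t)\le\exp(-cn)$. Writing $\theta_t=(x^\circ,y^\circ,\sigma,\tau)$ and $h=x^\circ/\sigma-y^\circ/\tau$, these have the following properties.*

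(a) *On $\mathcal A_t$, we have $B=\{i\mid h_i+g_i>0\}$ and*
$$\|x^*-\sigma(h+g)_+\|\le n^{-4},\qquad \|y^*-\tau(h+g)_-\|\le n^{-4}.$$

(b) *On $\mathcal A_t$,*
$$\left|\big((h+g)_+-x^\circ/\sigma\big)^T\big((h+g)_--y^\circ/\tau\big)\right|\le1 .$$

(c) *For any measurable family of sets $E(H_t,\theta)\subseteq\mathbb R^n$, each of standard Gaussian measure at most $\exp(-\ell^4/2)$,*
$$\Pr\big(\mathcal A_t,\ g\in E(H_t,\theta_t)\big)\le\exp(-\ell^4/5).$$

Before proving the theorem, we compute the law of the basic solution for a fixed basis.

Fix $H_t$, drop the index $t$, and suppose that $W$ is exactly uniform in $F$. Temporarily let $B$ be any set of $m$ indices, with complement $N$. By Lemma 2.2, $B$ is almost surely a basis. Let $(x^B,y^B)$ be the corresponding basic solution.

Let $E_B$ and $E_N$ be the projections of $\operatorname{span}(e,L,L')$ onto $\mathbb R^B$ and $\mathbb R^N$. Let $E_1$ and $E_2$ be their orthogonal complements in these spaces. Then $F=E_1\oplus E_0\oplus E_2$ orthogonally, where $E_0\subseteq E_B\oplus E_N$ has dimension at most $4t+2$.

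**Lemma 2.4** *There is a random subspace $Z\subseteq E_0$ such that, on an enlarged probability space,*

$$x^B=\hat x+u'+\sigma_0\zeta,\qquad y^B=\hat y+v'+\tau_0\zeta',\qquad \sigma_0=\frac{\|u'\|}{\chi},\qquad \tau_0=\frac{\|v'\|}{\chi'}.$$

*The vectors $\hat x\in e+L$, $\hat y\in e+L'$, $u'\in E_0\cap Z^\perp$, and $v'\in Z$ are determined by $Z$. Given $Z$, the variables $\zeta,\zeta',\chi,\chi'$ are independent. The first two are standard Gaussian in $E_1$ and $E_2$, and the last two are chi variables with between 1 and $4t+3$ degrees of freedom.*

*Proof.* Write $W=\ker[G_1,G_0,G_2]$, where the Gaussian blocks act on $E_1,E_0,E_2$. Since $B$ is a basis, $G_1$ is injective. After a rotation of the rows that depends only on $G_1$, the matrix becomes

$$\begin{bmatrix}G_1'&G_0'&G_2'\\0&G_0''&G_2''\end{bmatrix}.$$

Here $G_1'$ is nonsingular, and the other four blocks are independent Gaussian matrices, independent of $G_1'$. Let $j$ be the number of rows of $G_0''$. These rows are independent, since otherwise $V$ would contain a nonzero vector supported on $N$. Let $Z$ be their span.

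The vector $x^B$ has no component in $E_2$. Hence
$$x^B=\hat x+u'-(G_1')^{-1}G_0'u',$$
where $(\hat x,u')\in(e+L)\times(E_0\cap Z^\perp)$ is the unique solution of $(\hat x+u')_N=0$. Similarly,
$$y^B=\hat y+v'+(G_2'')^T\lambda,\qquad v'=(G_0'')^T\lambda,$$
where $(\hat y,v')\in(e+L')\times Z$ is the unique solution of $(\hat y+v')_B=0$.

Given $Z$, the last terms of $x^B$ and $y^B$ depend on disjoint blocks and are independent. The matrix $(G_1')^TG_1'$ is Wishart, as is the restriction of $(G_0'')^TG_0''$ to $Z$. For a Wishart matrix $M$ of order $p$ with $k$ degrees of freedom, $a^TM^{-1}a$ has the law of $\|a\|^2/\chi^2_{k-p+1}$ [13, Section 3.2]. Together with rotational invariance, this gives the stated laws, with $j+1$ and $\dim E_0-j+1$ degrees of freedom. ∎

*Proof of Theorem 2.3.* Suppose first that $W$ is uniform. Choose $\delta^3$-nets for the points of $e+L$ and of $e+L'$ within distance $2n$ of $e$. Let $\Theta_t$ consist of the quadruples in which $x^\circ,y^\circ$ belong to these nets and $\sigma^2,\tau^2$ are positive integer multiples of $\delta^2$, at most $4n^2$. The nets can be chosen so that $|\Theta_t|\le n^{C(t+1)}$.

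Apply Lemma 2.4 to each $B$, and use the variables of the optimal one. From $(x^*-e)^T(y^*-e)=0$ we obtain

$$e^Tx^*+e^Ty^*=n. \tag{6}$$

Thus the orthogonal vectors $\hat x-e$, $u'$, and $\sigma_0\zeta$ have norm at most $2n$. Let $x^\circ$ be a net point nearest to $\hat x$, and let $\sigma^2$ be the least positive multiple of $\delta^2$ with $\sigma\ge\sigma_0$. Define

$$a=\sigma_0\zeta+\sqrt{\sigma^2-\sigma_0^2}\,\zeta_1,\qquad \tilde x=\hat x+u'+a+\zeta_2,$$

where $\zeta_1$ is a new standard Gaussian vector in $E_1$ and $\zeta_2$ is a new uniform point of the ball of radius $\delta^3$ in $E_B$. Define $y^\circ,\tau,a',\tilde y$ in the same way, and put

$$g=(\tilde x-x^\circ)/\sigma-(\tilde y-y^\circ)/\tau .$$

Let $\mathcal A_t$ be the event that $\mathcal G$ occurs, that $\sigma_0,\tau_0\le n$, and that the two new Gaussian vectors have norm at most $2\sqrt n$. Outside $\mathcal A_t$ we may define $\theta_t$ arbitrarily. If $B$ is optimal and $\sigma_0>n$, then $\|\zeta\|\le2$, which has probability at most $n^{-cn}$. A union bound over $B$ gives $\Pr(\mathcal G\setminus\mathcal A_t)\le\exp(-cn)$.

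On $\mathcal A_t$, the vectors $\tilde x$ and $\tilde y$ are within $n^{-4}$ of $x^*$ and $y^*$ and are supported on $B$ and $N$. By (4) they are positive there. This proves (a). Since $(u'+a)^T(v'+a')=0$, we also have
$$|(\tilde x-x^\circ)^T(\tilde y-y^\circ)|\le Cn\delta^3\le\sigma\tau,$$
which proves (b).

For (c), fix $B$, $Z$, and a value of $\theta$. The Chernoff bound
$$\Pr(\chi_\nu\ge r)\le2(1+r^2)^{\nu/2}\exp(-r^2/2)$$
shows that $\sigma$ takes the prescribed value with probability at most $n^{C(t+1)}\exp(-\|u'\|^2/2\sigma^2)$. Given this value, $a$ is Gaussian in $E_1$ with variance $\sigma^2$, and $\zeta_2$ has density at most $n^{C(t+1)}$ in $E_B$. On $\mathcal A_t$,
$$\|u'\|^2+\|a\|^2\ge\|\tilde x-x^\circ\|^2-\sigma^2 .$$
The corresponding dual variables are independent of these and satisfy the same bounds. Restricted to the event that $\mathcal A_t$ occurs, $B$ is optimal, and $\theta_t=\theta$, the law of $(\tilde x_B,\tilde y_N)$ therefore has density at most

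$$\frac{n^{C(t+1)}}{(2\pi)^{n/2}\sigma^m\tau^{n-m}}\exp\left(-\frac{\|\tilde x-x^\circ\|^2}{2\sigma^2}-\frac{\|\tilde y-y^\circ\|^2}{2\tau^2}\right).$$

By (b), the exponent is at most $1-\|g\|^2/2$. Changing variables to $g$ cancels the factor $\sigma^m\tau^{n-m}$. Different sets $B$ place $h+g$ in disjoint orthants, so nothing is lost in summing over $B$. We conclude that $\Pr(\mathcal A_t,\theta_t=\theta,g\in E)$ is at most $n^{C(t+1)}$ times the Gaussian measure of $E$.

Finally, we pass to the true conditional law of $W$, keeping the conditional law of the auxiliary variables given $W$. By Lemma 2.2 and the Cauchy–Schwarz inequality, a probability $p$ becomes at most $\exp(C\ell^3)\sqrt p$. Summing over $\Theta_t$ proves (c). ∎

## 3 Newton-Type Algorithms: A Lower Bound

The following theorem is the counterpart of [12, Theorem 2.6] for problem (1).

**Theorem 3.1** *There is a constant $c_0=c_0(\alpha)\in(0,1)$ with the following property. Let a Newton-type algorithm produce vectors $x^t,y^t$ and an index set $B_t$ after $t$ systems. With high probability, uniformly over all algorithms,*

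$$\|x^t-x^*\|\ge c_0^{t+1}\sqrt n,\qquad \|y^t-y^*\|\ge c_0^{t+1}\sqrt n,\qquad |B_t\triangle B|\ge c_0^{t+1}n$$

*for every $t$ such that $c_0^{t+1}\ge\ell^5/n$. In particular, an algorithm that solves at most $c\log n$ systems finds $B$ with probability tending to 0.*

We first prove two lemmas. In the notation of Theorem 2.3, put
$$\rho=\rho_t=\max(\sigma,\tau),\qquad P=n\rho+\ell^4 .$$

For each $H_t$ and $\theta$, we use at most $\exp(C\ell^2)$ statements about $g$. Each of them fails for a standard Gaussian vector with probability at most $2\exp(-\ell^4)$. By Theorem 2.3(c), with high probability all the events $\mathcal A_t$, $t\le\ell$, occur and all these statements hold. We work on this event for the rest of the section.

Most of the statements are instances of the Chernoff bound

$$\tfrac12M-C\ell^4\le|\{i\mid g_i\in T_i\}|\le2M+C\ell^4, \tag{7}$$

where the sets $T_i\subseteq\mathbb R$ are prescribed and $M$ is the sum of their Gaussian measures. One instance is the following. For a small constant $\eta_0$ and a prescribed vector $p$,

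$$|\{i\mid |h_i+g_i-p_i|\le\eta_0\}|\le\alpha n/2. \tag{8}$$

**Lemma 3.2** *The following statements hold for every $t\le\ell$.*

(a) *We have $\rho\le C$, and $|\{i\mid|h_i|\le r\}|\le CPr$ for every integer $r\ge1$.*

(b) *The vector $f=\min(x^\circ/\sigma,y^\circ/\tau)$ satisfies $\|f\|^2\le CP$.*

(c) *There is a constant $r_0$ such that, if $n\rho\ge\ell^5$, the set $J=\{i\mid|h_i|\le r_0\}$ satisfies $cP\le|J|\le CP$. In this case $\min(\sigma,\tau)\ge c\rho$.*

*Proof.* By (8) with $p=0$, at least $\alpha n/2$ indices have $h_i+g_i>\eta_0$. Hence (6) gives $\sigma\le C$, and similarly $\tau\le C$.

An index with $|h_i|\le r$ and $|g_i|\le1$ has $w_i\le\rho(r+1)+n^{-4}$. By (4), there are at most $CPr$ such indices. By (7), the same bound holds without the condition on $g_i$. It suffices to consider $r\le n$, so (a) follows.

For (b), note that

$$x^\circ/\sigma=h_++f,\qquad y^\circ/\tau=h_-+f. \tag{9}$$

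Put $X=(h+g)_+-h_+$ and $Y=(h+g)_--h_-$. If $|g_i|\le|h_i|$, then $X_iY_i=0$ and $X_i+Y_i=\operatorname{sign}(h_i)g_i$. In every case $|X_i|+|Y_i|=|g_i|$.

Let $\Xi$ be the sum of $g_i^2$ over the indices with $|g_i|>|h_i|$. For Gaussian $g$, part (a) gives
$$\log \mathbb E\exp(\Xi/4)\le C\sum_i\exp(-h_i^2/4)\le CP .$$
We may therefore assume that $\Xi\le CP$. We may also assume that $|\sum_if_i\operatorname{sign}(h_i)g_i|\le2\ell^2\|f\|$. Theorem 2.3(b) states that $|(X-f)^T(Y-f)|\le1$, so
$$\|f\|^2\le1+\|f\|\,(2\ell^2+2\sqrt\Xi)+\Xi .$$
This proves (b).

For (c), we see from (5) and $\rho\le C$ that at least $cP$ indices have $|h_i+g_i|\le1$. By (7), the sum of the Gaussian probabilities of these events is at least $cP$. By (a), the indices with $|h_i|>r_0$ contribute less than half of this lower bound when $r_0$ is a large constant. Thus $|J|\ge cP$.

For each $i\in J$, the event $0<h_i+g_i\le1$ has Gaussian probability at least $c$. By (7), at least $cP$ indices have $w_i\le\sigma+n^{-4}$. Now (4) gives $\sigma\ge c\rho$. The proof for $\tau$ is the same. ∎

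The set $J$ plays the role of the degenerate set in [12]. For each index, the next Newton system confines the new estimate to a line. For $i\in J$, the solution is spread over both sides of the corner $\{x_i\ge0,\ y_i\ge0,\ x_iy_i=0\}$, and no line is close to both sides.

**Lemma 3.3** *We have $\rho_0\ge c$. If $t+1\le\ell$ and $n\rho_t\ge\ell^5$, then $\rho_{t+1}\ge c\rho_t$.*

*Proof.* At $t=0$ we have $x^\circ=e$, and Theorem 2.3(b) gives
$$(n-m)/\sigma^2\le\|(h+g)_+-e/\sigma\|^2\le\|g\|^2+2\le Cn .$$
This proves the first claim.

For the second, let primes denote quantities at time $t+1$. Let $(u,v)$ solve the next system (3), whose data are determined by $H_t$. We can write
$${x^\circ}'=\bar x+a_1u,\qquad {y^\circ}'=\bar y+a_2v,\qquad \bar x\in e+L_t,\quad \bar y\in e+L_t' .$$
If $a_1a_2\ne0$, the point $({x_i^\circ}'/\sigma,\ {y_i^\circ}'/\tau)$ lies on the line

$$a_2\beta_i(\sigma X-\bar x_i)+a_1\gamma_i(\tau Y-\bar y_i)=a_1a_2b_i$$

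in the $(X,Y)$ plane. If $a_1=0$ or $a_2=0$, it lies on the line $\sigma X=\bar x_i$ or $\tau Y=\bar y_i$, respectively. Given $H_t$ and $\theta_t$, this list of $n$ lines depends on at most $2t+2$ real parameters.

The triangle with vertices $(0,1),(0,0),(1,0)$ has width $1/\sqrt2$. Let $k_i$ be the least element of $\{-1,0,1\}$ such that $((k_i)_+,(k_i)_-)$ has distance at least $1/\sqrt8$ from the $i$th line. The vector $k$ is determined by the signs of $3n$ polynomials of bounded degree in the parameters. A family of $3n$ such polynomials in $p\le n$ variables has at most $(Cn)^p$ sign patterns [14]. Hence only $\exp(C\ell^2)$ vectors $k$ can occur.

Apply (7) to each of these vectors. At least $cP$ indices $i\in J$ satisfy $|h_i+g_i-k_i|\le1/10$. For each such index, $((h_i+g_i)_+,(h_i+g_i)_-)$ has distance at least $1/4$ from the $i$th line. By Lemma 3.2(c) and Theorem 2.3(a),

$$\|(x^*-{x^\circ}')_J\|^2+\|(y^*-{y^\circ}')_J\|^2\ge c\rho^2P. \tag{10}$$

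On the other hand, $J$ is one of at most $|\Theta_t|$ sets determined by $H_t$. We may therefore assume that $\|g_J'\|^2\le C(|J|+\ell^4)\le CP$. By (9) and Lemma 3.2(b) at time $t+1$, the left side of (10) is at most
$$C{\rho'}^2\big(\|g_J'\|^2+\|f'\|^2\big)+Cn^{-8}\le C{\rho'}^2(P+P')+Cn^{-8}.$$
If $\rho'\le\rho$, then $P'\le P$, and comparison with (10) gives $\rho'\ge c\rho$. ∎

*Proof of Theorem 3.1.* By Lemma 3.3, there is $c_1\in(0,1/3)$ such that $\rho_t\ge c_1^{t+1}$ whenever $nc_1^{t+1}\ge\ell^5$. Consider such a $t$.

Apply (8) with $p=x^t/\sigma$. At least $\alpha n/2$ indices of $B$ satisfy $|x_i^t-x_i^*|\ge\eta_0\sigma-n^{-4}$. Hence $\|x^t-x^*\|\ge c\rho_t\sqrt n$. Taking $p=-y^t/\tau$ gives the same bound for $y^t$.

For each $i\in J$, both signs of $h_i+g_i$ have Gaussian probability at least $c$. By (7), $|B_t\triangle B|\ge cn\rho_t$. The theorem follows when $c_0$ is a small enough multiple of $c_1$. ∎

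## 4 Convergence of a Partition-Refinement Algorithm

We now describe an algorithm that matches Theorem 3.1 up to constant factors in the number of systems.

Given a partition $(\hat B,J,\hat N)$ and $p\in\mathbb R^J$, let $\Phi(p)$ be the pair $(x,y)\in(e+U)\times(e+V)$ with

$$x_{\hat N}=0,\qquad y_{\hat B}=0,\qquad (x+y)_J=p .$$

Evaluating $\Phi$ takes one Newton system, which is admissible if $|\hat B|\le m$ and $|\hat N|\le n-m$. For $z\in\mathbb R^J$, put $T(z)=(x-y)_J$, where $(x,y)=\Phi(|z|)$. To *threshold at level $s$* is to set

$$\hat B=\{i\mid x_i-y_i>s\},\qquad \hat N=\{i\mid y_i-x_i>s\},\qquad J=\{i\mid|x_i-y_i|\le s\}.$$

**Partition-Refinement Algorithm:** Let $\eta,\lambda\in(0,1/2)$ and integers $K_1,K_2$ be given, with $(1-\lambda)^{K_1}\le\lambda/2$. Set $s=1$ and $J=\{1,\dots,n\}$.

(1) Set $z=0\in\mathbb R^J$. Replace $z$ by $(1-\lambda)T(z)$ a total of $K_1$ times, and set $(x,y)=\Phi(|z|)$.

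(2) Move into $J$ every index of $\hat B\cup\hat N$ with $\min(x_i,y_i)<0$. If step 1 has been executed fewer than $K_2$ times for the current $s$, go to step 1.

(3) If $s\ge2s_*/\eta$, halve $s$, threshold at level $s$, and go to step 1.

(4) Threshold at level $s\sqrt{ns}$. Determine the affine map $\Phi$ from $|J|+1$ systems. Search its range for a solution of (2) by trying the $2^{|J|}$ ways of setting $x_i=0$ or $y_i=0$ on $J$.

The algorithm reports failure if it meets an inadmissible system. We call steps 1 and 2 a *round*, and the $K_2$ rounds for one value of $s$ a *phase*.

**Theorem 4.1** *The parameters can be chosen, depending only on $\alpha$, so that the following holds with high probability. The phase with $s=2^{-k}$ ends with*
$$\|(x,y)-(x^*,y^*)\|\le2^{-k}\sqrt n .$$
*The algorithm finds $(x^*,y^*)$ using $O(\log n)$ Newton systems and $n^{1+o(1)}$ other arithmetic operations.*

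The proof requires several preliminary results. For $d=(u,v)\in U\times V$ and an index set $S$, define

$$[d]=\|(u,v)\|/\sqrt n,\qquad d_S=(u_S,v_S),\qquad \xi(d)=(u_N,v_B),\qquad \omega(d)=(u_B,v_N).$$

We regard $\xi$ and $\omega$ as vectors indexed by $\{1,\dots,n\}$. If $d=(x-x^*,y-y^*)$, then $\xi_i$ is the member of the pair $x_i,y_i$ that vanishes at the solution, and $w_i+\omega_i$ is the other member. Note that $\xi^T\omega=0$.

We say that $S$ is *$s$-small* if $\sum_{i\in S}w_i\le ns^2$. By (4),

$$\sum_{i\in S}w_i\le Cna^2+\|w_S\|^2/a\qquad\text{for all } a\ge s_*. \tag{11}$$

The next lemma, proved in the appendix, contains all the remaining probability theory.

**Lemma 4.2** *Fix $\delta\in(0,1)$. With high probability, the following statements hold for all $s\ge s_*$, all $s$-small sets $S$, and all $d\in U\times V$ with $\operatorname{supp}\xi(d)\subseteq S$.*

(a) $\|d_S\|\le C\sqrt{ns}\,[d]$.

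(b) *If $s\le c$, at least $ns$ indices satisfy $w_i\le Cs$ and $\omega_i(d)\le-c[d]$.*

(c) *If $s_*\le\delta s\le1$ and $I(\delta s)\subseteq S'\subseteq S$, there is $d'\in U\times V$ with*
$$\operatorname{supp}\xi(d')\subseteq S',\qquad [d-d']\le C_\delta\|\xi(d)_{S\setminus S'}\|/\sqrt{ns}.$$

*Only the constant $C_\delta$ depends on $\delta$.*

From now on we assume $\mathcal G$ and the conclusions of Lemma 4.2. Only two fixed values of $\delta$ will be needed.

**Lemma 4.3** *Let $s\ge s_*$ and $K\ge1$.*

(a) *Let $S=S_0\cup S_1$, where $S_0$ is $Ks$-small. Suppose that $\|w_{S_1}\|^2\le Kns's^2$ for every $s'\ge s$ such that $S$ is $s'$-small. Then $S$ is $C_Ks$-small.*

(b) *Suppose that $\operatorname{supp}\xi(d)$ is $Ks$-small and $[d]\le s$. Put $D=\{i\mid|u_i|+|v_i|\ge w_i/2\}$. Then $D$ is $C_Ks$-small, and*
$$\|d_{D\cup I(s)}\|^2\le C_Kns\,[d]^2 .$$

*Proof.* For (a), define $s'$ by $n{s'}^2=\sum_Sw_i$. Let $\Lambda\ge1$ be a constant with $\Lambda^2\ge2C$, where $C$ is the constant in (11). We may assume that $s'\ge\Lambda s$. Then (11) with $a=s'/\Lambda$ gives
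$$n{s'}^2\le K^2ns^2+\tfrac12n{s'}^2+K\Lambda ns^2,$$
as required.

For (b), take $S_0=\operatorname{supp}\xi(d)\cup I(s)$ and $S_1=D$. Since $\|w_D\|^2\le8\|d_D\|^2$, Lemma 4.2(a) verifies the hypothesis of (a), with a larger constant. A second use of Lemma 4.2(a) gives the norm bound. ∎

**Lemma 4.4** *If the partition is admissible, the pair produced by step 1 satisfies*
$$x^Ty\le0,\qquad \|\min(x_J,y_J)\|\le2\lambda\|(x-y)_J\| .$$

*Proof.* The difference $(u,v)$ of two values of $\Phi$ satisfies $u_J^Tv_J=u^Tv=0$. Hence $\|(u-v)_J\|=\|(u+v)_J\|$, and $T$ is nonexpansive.

Let $\bar z$ be the fixed point of $(1-\lambda)T$. The final $z$ satisfies $\|z-\bar z\|\le\lambda\|\bar z\|/2$, and $T(\bar z)=\bar z/(1-\lambda)$. It follows that
$$\|T(z)\|\ge(1+\lambda/2)\|\bar z\|\ge\|z\|,\qquad \|z-T(z)\|\le3\lambda\|T(z)\| .$$
The result follows from $4x^Ty=\|z\|^2-\|T(z)\|^2$ and $2\min(x_J,y_J)=|z|-|T(z)|$. ∎

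Let $O=(\hat B\cap N)\cup(\hat N\cap B)$ be the set of misclassified indices. By (4), there is a constant $C_1$ such that $\|w\|^2\le C_1n$ and $\|w_{I(2s)}\|^2\le C_1ns^3$ for $s\ge s_*$. We will maintain the conditions

$$\|w_J\|^2\le(C_1+2)ns^3,\qquad \|w_O\|^2\le\eta ns^3,\qquad |O|+|I(s/2)\setminus J|\le\eta ns. \tag{12}$$

The next result shows that a round either is very accurate or corrects a fixed fraction of the misclassification.

**Lemma 4.5** *Let $\eta$ be sufficiently small, and let $\lambda$ be sufficiently small in terms of $\eta$. Suppose that $s_*/\eta\le s\le1$ and that (12) holds at the start of a round. Then the partition is admissible. Let $d=(x-x^*,y-y^*)$ be the error after step 1, and let $O'$ be the part of $O$ moved in step 2. Then either $[d]\le\eta^{9/10}s$, or*

$$c\|w_O\|^2\le n[d]^3\le C\|w_{O'}\|^2. \tag{13}$$

*The constants in (13) do not depend on $\eta$ or $\lambda$.*

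*Proof.* By (5) and (12), $|\hat B|\le m-|J\cap B|+|O|\le m$. Similarly $|\hat N|\le n-m$, so the partition is admissible.

Suppose that $\varepsilon=[d]>\eta^{9/10}s$, and put
$$a=\min(\varepsilon,s),\qquad \mu=\sqrt{na}\,\varepsilon .$$
In this proof, $o(1)$ denotes a quantity that tends to 0 with $\lambda$ for fixed $\eta$, uniformly in $n$ and $s$.

*Removing the residual.* The set $\bar S=J\cup O\cup I(s)$ contains the support of $\xi=\xi(d)$. By (11) and (12), it is $Cs$-small. Let $r$ equal $\min(x,y)$ on $J$ and 0 elsewhere. By Lemmas 4.4 and 4.2(a),
$$\|r\|\le C\lambda\sqrt{ns}\,(s+\varepsilon)=o(1)\mu .$$

Put $\xi^\circ=\xi-r$ and $\omega^\circ=\omega(d)-r$. Then $\xi^\circ(w+\omega^\circ)=0$, and both factors are nonnegative on $J$. The negative entries of $\xi^\circ$ are exactly those in $O'$. Moreover, $\omega^\circ=-w$ on $S_1=O\cup\operatorname{supp}\xi^\circ$.

Let $S=S_1\cup I(a)$. Outside $S$ we have $\xi=r$. Apply Lemma 4.2(c) to $S\subseteq\bar S$, with $\delta=\eta/C$, and then apply Lemma 4.2(a). We obtain $d'$ with

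$$\operatorname{supp}\xi(d')\subseteq S,\qquad [d-d']=o(1)\varepsilon,\qquad \|(d-d')_{\bar S}\|=o(1)\mu. \tag{14}$$

We claim that $S$ is $Ca$-small. This is clear if $a=s$. If $a=\varepsilon$ and $S$ is $s'$-small with $s'\ge a$, then
$$\|w_{S_1}\|\le\|d_S'\|+o(1)\mu\le C\sqrt{ns'}\,a,$$
so the claim follows from Lemma 4.3(a). Lemma 4.2(a) and (14) now give

$$\|\xi^\circ\|\le C\mu,\qquad \|w_O\|\le C\mu. \tag{15}$$

*Reducing the support.* Let $\kappa$ and $\vartheta\le\kappa^4$ be small constants, chosen below in this order and before $\eta$. Suppose for contradiction that

$$\|w_{O'}\|^2\le\vartheta na^3. \tag{16}$$

Since $\xi^Tw=x^Ty\le0$, we have
$$(\xi^\circ)^Tw\le\|r\|\|w_J\|=o(1)na^2\varepsilon .$$
Using (15) and (16) for the negative terms, we obtain

$$(\xi^\circ_+)^Tw\le C\sqrt\vartheta\,na^2\varepsilon. \tag{17}$$

Define
$$S'=I(\kappa a)\cup O'\cup\{i\mid\xi_i^\circ\ge\varepsilon\}\subseteq S .$$
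For small $\eta$ we have $\kappa a\ge s_*$. By (4), (11), (16), and (17), the set $S'$ is $C\kappa a$-small. Outside $S'$ we have $0\le\xi_i^\circ<\varepsilon$ and $w_i>\kappa a$, so
$$\|\xi^\circ_{S\setminus S'}\|^2\le\frac{\varepsilon}{\kappa a}(\xi^\circ_+)^Tw\le\frac{C\sqrt\vartheta}{\kappa}\mu^2 .$$

Apply Lemma 4.2(c) to $d'$ and $S'\subseteq S$, with $\delta=\kappa/C$. Using Lemma 4.2(a) and (14), we obtain $d''$ with

$$\operatorname{supp}\xi(d'')\subseteq S',\qquad [d-d'']\le C_\kappa\vartheta^{1/4}\varepsilon,\qquad \|(\omega^\circ-\omega(d''))_S\|\le C_\kappa\vartheta^{1/4}\mu. \tag{18}$$

*The contradiction.* For small $\vartheta$ we have $[d'']\ge\varepsilon/2$. By Lemma 4.2(b), at least $\kappa na$ indices satisfy
$$w_i\le C\kappa a,\qquad \omega_i(d'')\le-c\varepsilon,$$
where $c$ and $C$ do not depend on $\kappa$. Fix $\kappa$ so small that Lemma 4.2(b) applies and $C\kappa\le\min(c,1)/2$. These indices then belong to $S\cap I(s/2)$.

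By (12), all but $\eta ns\le\kappa na/2$ of them belong to $J$. There we have $\omega_i^\circ\ge-w_i\ge-c\varepsilon/2$. Consequently
$$\|(\omega^\circ-\omega(d''))_S\|\ge c\sqrt\kappa\,\mu,$$
which contradicts (18) when $\vartheta$ is small.

Thus (16) is false, and $\vartheta na^3<\|w_{O'}\|^2\le\eta ns^3$. For $\eta\le\vartheta$ this forces $a=\varepsilon$. Together with (15), this proves (13). ∎

*Proof of Theorem 4.1.* We show by induction that each phase starts with (12) and with the stronger bound $\|w_J\|^2\le(C_1+1)ns^3$. This is true for $s=1$. Take $K_2=\lceil C_2\log(1/\eta)\rceil$, where $C_2$ is a large constant.

During a phase, $J$ grows and $O$ shrinks, so the last two conditions in (12) persist. By Lemma 4.5, each round has $[d]\le C\eta^{1/3}s$. Every index moved in step 2 has $|\omega_i|\ge w_i$. By Lemma 4.3(b), the round increases $\|w_J\|^2$ by at most $C\eta^{2/3}ns^3$. For small $\eta$, the total increase over $K_2$ rounds is at most $ns^3$, so (12) holds throughout the phase.

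If (13) holds in a round, then $\|w_O\|^2$ is multiplied by at most $1-c$. Otherwise, Lemma 4.2(a) shows that
$$\|w_O\|^2\le C\eta^{9/5}ns^3 .$$
By the choice of $K_2$, this last bound holds before the final round in either case. Applying Lemma 4.5 to the final round gives

$$[d]\le C\eta^{3/5}s\le s .$$

This is the stated error bound. By Lemma 4.3(b), we also have

$$\|d_{D\cup I(s)}\|^2\le C\eta^{6/5}ns^3. \tag{19}$$

Now threshold at level $s'=s/2$. The new set $J$ is contained in $I(2s')\cup D$. Each index of the new set $O$ has $|u_i|+|v_i|\ge\max(w_i,s')$. Each index of $I(s'/2)\setminus J$ has $|u_i|+|v_i|\ge s'/2$. Since $C\eta^{6/5}\le\eta$ for small $\eta$, (19) gives the induction hypothesis for $s'$.

At step 4 we have $ns=O(\sqrt\ell)$. If $x_i-y_i$ and $x_i^*-y_i^*$ have opposite signs, then $i\in D$, and (19) gives $|x_i-y_i|\le s\sqrt{ns}$. Hence $\hat B\subseteq B$ and $\hat N\subseteq N$. The partition is admissible, and $(x^*,y^*)$ lies in the range of $\Phi$. The choice corresponding to the basis $B$ determines it uniquely.

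Finally, $J\subseteq I(2s\sqrt{ns})\cup D$. Since $D$ is $Cs$-small, (4) gives $|J|=O(\ell^{3/4})$. Step 4 therefore needs $o(\log n)$ systems, and $2^{|J|}=n^{o(1)}$. There are $O(\log n)$ phases, each with $(K_1+1)K_2$ systems. ∎

## A Appendix

We begin with a moment bound for determinants.

**Lemma A.1** *Let the columns of $Q$ be an orthonormal basis of a uniform subspace of dimension $r$. Let $q=\sum_{|I|=r}c_I\det(Q_I)^2$, where the $c_I$ are nonnegative and not all zero. For every integer $p\ge1$,*
$$\|q\|_{L^p}\le(3r)^{2p+2}\exp(\mathbb E\log q).$$

*Proof.* All the minors have the same law. By Minkowski's inequality and the concavity of the logarithm, it suffices to treat one minor.

Represent the subspace as the range of a Gaussian matrix $G$. Then $\det(G_I)^2=\det(Q_I)^2\det(G^TG)$, and the two factors are independent. The ratio $\|X\|_{L^p}/\exp(\mathbb E\log X)$ is at least 1 and is multiplicative over independent factors. It therefore suffices to treat $\det(G_I)^2$.

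This determinant is a product of independent variables $\chi_i^2$, $i=1,\dots,r$. The result follows from $\|\chi_i^2\|_{L^p}\le i+2p$ and $\mathbb E\log\chi_i^2\ge\log i-2/i$. ∎

*Proof of Lemma 2.2.* Normalize (3) so that $\beta+\gamma=e$. With
$$z=u-v,\qquad R=P_U-P_V,\qquad M=\operatorname{diag}(\gamma-\beta),$$
the system reads $(R-M)z=2b$. Put $q(U)=|\det(R-M)|$, and let $q_j$ be this function for the $j$th system. We show by induction that the density of $W$ given $H_t$ is proportional to

$$\prod_{j\le t}q_j(U)^{a_j},\qquad a_j\in\{0,\tfrac12,1\}. \tag{20}$$

We first eliminate the known subspace $K=L+L'$. We have $R=R_K\oplus R_F$, where $R_K$ is known. Since $\|M\|\le1$,
$$(Mz)_K=R_Kz_K\quad\Longrightarrow\quad\|(Mz)_F\|\le\|z_F\| .$$
Taking $z_F=0$ shows that $R_K-M_{KK}$ is nonsingular whenever $R-M$ is. Elimination of $z_K$ gives $(R_F-M')z_F=2b'$. Here $M'$ is symmetric, $\|M'\|\le1$, and $M',b'$ do not depend on $W$.

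In an orthonormal eigenbasis of $M'$, this is again a system (3), now for $(u,v)\in W\times W^\perp$ in $F$. We reuse the symbols $\beta,\gamma,b$ for it. By the Cauchy–Binet formula, first for $\gamma>0$ and then by continuity, $q$ is a constant multiple of

$$\det\Gamma=\sum_I\prod_{i\in I}\beta_i\prod_{i\notin I}\gamma_i\ \det(Q_I)^2,\qquad \Gamma=\operatorname{diag}(\beta)P_W+\operatorname{diag}(\gamma)P_{W^\perp}, \tag{21}$$

where $Q$ is an orthonormal basis of $W$.

If $b=0$, the solution carries no information, and $a_j=0$. Otherwise, consider the map $W\mapsto z$. The vector $z$ determines $u=b+\gamma z$ and $v=b-\beta z$. Up to a null set, its fiber consists of the subspaces with $u\in W$ and $v\perp W$. Riemannian volume on this fiber is rotation invariant and hence gives the uniform law. By the coarea formula, conditioning on $z$ divides the current density by the Jacobian of the map.

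A tangent vector at $W$ is a linear map $X:W\to W^\perp$. Differentiating $u\in W$ and $v\in W^\perp$ gives $P_{W^\perp}\dot u=Xu$ and $P_W\dot v=-X^Tv$. Hence
$$\Gamma^T\dot z=Xu+X^Tv .$$
For any subspace $H$, the volume factor of $\Gamma^{-T}$ on $H$ equals that of $\Gamma$ on $H^\perp$, divided by $\det\Gamma$. There are two cases.

Suppose that $u$ and $v$ are almost surely nonzero. The map $X\mapsto Xu+X^Tv$ has range $H=(u-v)^\perp$, and its singular values depend only on $\|u\|$ and $\|v\|$. The vector $\Gamma(u-v)=\beta u-\gamma v$ is constant on the fiber. Thus the Jacobian is proportional to $1/q$ on the fiber, and $a_j=1$.

Suppose instead that $u=0$ with positive probability. Then $b\in\gamma W^\perp$ with positive probability. Together with nonsingularity, this forces $|\operatorname{supp}\gamma|=\dim W^\perp$ and $\operatorname{supp}b\subseteq\operatorname{supp}\gamma$, so $u=0$ almost surely. Now $H=W$, and the sum (21) has a single nonzero term. The volume factor of $\Gamma$ on $W^\perp$ is proportional to $\sqrt q$, so $a_j=1/2$. The case $v=0$ is symmetric. This proves (20).

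The elimination can be applied to every earlier system, using the current $L_t$ and $L_t'$. Hence each $q_j$, as a function of the current $W$, has the form in Lemma A.1. In particular it is positive almost everywhere. By the inequalities of Hölder and Jensen, the normalized density (20) has $L^2$ norm at most
$$\prod_{j\le t}\left(\frac{\|q_j\|_{L^{2t}}}{\exp(\mathbb E\log q_j)}\right)^{a_j}\le(3n)^{t(4t+2)} .$$
∎

*Proof of Lemma 2.1.* By symmetry it suffices to treat $x^*$. Apply Lemma 2.4 with $t=0$. Then $\hat x=e$ and $\|u'\|^2\ge n-m$. For a small constant $c$, we therefore have $\Pr(\sigma_0\le c)\le4^{-n}$ for each $B$. Hence $\sigma_0\ge c$ for the optimal basis with high probability.

Condition on the optimal $B$ and on $Z,\chi,\chi'$. The vector $x_B^*$ has density proportional to $\exp(-\|x_B\|^2/2\sigma_0^2)$ on a simplex $\{x_B>0,\ e^Tx_B=m\bar x\}$. Its entries can thus be regarded as independent variables, conditioned on their sum, with density
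$$\pi(r)\propto\exp(-kr-r^2/2\sigma_0^2),\qquad r>0 .$$
Choose $k$ so that $\pi$ has mean $\bar x$.

A log-concave density on the line with variance 1 is at most 1 everywhere and at least $1/8$ at its mean [8, Lemma 5.5]. Apply this to the sum of all the variables and to the sum of half of them. It shows that the conditional law of either half of the entries has density at most $C$ with respect to the product law. Tail bounds for independent variables can therefore be applied to each half.

Log-concavity gives $\int r^4\pi(r)\,dr\le C\bar x^4$. By Chebyshev's inequality, $\|x^*\|^2\le Cm\bar x^2$ with high probability. Also $\|x^*\|\ge\|P_Ve\|\ge c\sqrt n$ with high probability. Together with (6), these bounds give $c\le\bar x\le C$ and $\|x^*\|^2\le Cn$.

If $k\ge0$, then $k\le1/\bar x$. If $k<0$, the mode of $\pi$ is at most $\bar x$. Since $\sigma_0\ge c$, in both cases $\pi\ge c\max\pi$ on $(0,1]$. By Markov's inequality, $\max\pi\ge1/(4\bar x)$. Thus $\pi\le C$ everywhere and $\pi\ge c$ on $(0,1]$.

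A union bound now gives the lower bound on the smallest entry. Chernoff bounds at the points $s=2^js_*\le1$ give the counts in (4) and (5). Their total failure probability is at most $C\sum_j\exp(-c2^j\sqrt\ell)$, which tends to 0. ∎

*Proof of Lemma 4.2.* By symmetry it suffices to treat $u$. For (b), we use whichever of $u,v$ has the larger norm. The vector $u$ lies in
$$U_S=U\cap\mathbb R^{B\cup S},$$
which has dimension $k=|S\cap N|$. We may assume that $k\ge1$. After adjusting constants, we may also assume that $s=2^js_*$.

On $\mathcal G$, an $s$-small set has at most $Cns$ elements. The number of such sets is at most
$$\exp(ns)\prod_i\big(1+\exp(-w_i/s)\big)\le\exp(Cns),$$
and the same bound holds for the number of pairs $S'\subseteq S$. We first take $s\le c$. We condition on $(x^*,y^*)$, assume $\mathcal G$, and fix $S$ and $S'$.

*The law of $U_S$.* Put $u_0=x^*-e$ and $v_0=y^*-e$. For a fixed $B$, the basic solution is obtained from one Newton system, and it determines whether $B$ is optimal. By (20), $U=\operatorname{span}(u_0)\oplus W$, where $W\subseteq\{u_0,v_0\}^\perp$ has density proportional to the squared $B$-minor of an orthonormal basis of $V$.

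Let $\Pi$ be the projection onto $u_0^\perp$, and put
$$H=\mathbb R^{B\cup S}\cap v_0^\perp,\qquad H_0=\mathbb R^B\cap v_0^\perp .$$
Since $u_0=-1$ on $N\setminus S$ and $\|u_0\|^2\le Cn$, we have $\|\Pi h\|\ge c\|h\|$ on $H$. Moreover, $U_S=\{h\in H\mid\Pi h\in W\}$.

The subspace $W$ can be written as the kernel of a Gaussian matrix with $m-1$ rows, weighted by the squared determinant of its restriction to $\Pi H_0$. Let $G_1$ be its restriction to $\Pi H$. The weight equals $\det(G_1G_1^T)$ times a squared $k\times k$ minor of an orthonormal basis of $\ker G_1$. Under the Gaussian law, the first factor is independent of $\ker G_1$. By Lemma A.1, the density of $\Pi U_S$ with respect to the uniform law in $\Pi H$ has $L^2$ norm at most $(3k)^6$.

It therefore suffices to bound the failure probability under the uniform law by $\exp(-\Lambda ns)$, for a large constant $\Lambda$. The Cauchy–Schwarz inequality and the union bound over $S,S',j$ then give a total that tends to 0.

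Under the uniform law, $U_S$ is the range of $G=\Sigma G_0$. Here $G_0$ is a standard Gaussian matrix with $k$ columns and rows indexed by $B\cup S$, and
$$\Sigma=I-\hat v\hat v^T+\nu\hat u\hat u^T,\qquad 0\le\nu\le C .$$
The vector $\hat v$ is the normalized restriction of $v_0$ to $B\cup S$, and $\hat u=P_Hu_0/\|u_0\|$. The number $\nu$ is chosen so that $\Pi\Sigma$ is an isometry on $H$. Except with probability $\exp(-cn)$, all singular values of $G$ lie in $[c\sqrt n,C\sqrt n]$.

*Part (a).* The submatrix $G_S$ has at most $Cns$ rows and columns, and its columns have covariance at most $CI$. Hence $\|G_S\|\le C\sqrt{ns}$ with the required probability. This proves (a).

*Part (b).* Let $T=B\cap I(\Lambda's)$, where $\Lambda'$ is a large constant and $\Lambda's\le1$. By (5), $|T|\ge c\Lambda'ns$.

Let $\psi$ be the continuous function that is 1 on $(-\infty,-2]$, 0 on $[-1,\infty)$, and linear in between. For a fixed unit vector $a\in\mathbb R^k$, Hoeffding's inequality gives $\sum_{i\in T}\psi((G_0a)_i)\ge c|T|$, except with probability $\exp(-c|T|)$. We also have $\|(G_0)_T\|\le3\sqrt{|T|}$ with the same type of probability. A net of constant mesh, with $\exp(Ck)$ points, therefore extends the bound to all unit vectors. For large $\Lambda'$, every unit $a$ thus has $(G_0a)_i\le-1$ on at least $ns$ indices of $T$.

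On $T$, the entries of $\hat u$ and $\hat v$ are at most $C/\sqrt n$ in absolute value. With the required probability, $\|G_0^T\hat u\|$ and $\|G_0^T\hat v\|$ are at most $C\sqrt{ns}$. Hence $|(Ga-G_0a)_i|\le C\sqrt s\le1/2$ on $T$. Since $\|Ga\|\le C\sqrt n$, this proves (b).

*Part (c).* Let $T=(S\setminus S')\cap N$ and $p=k-|T|$. By (5), $p\ge c\delta ns$. Since $v_0=-1$ on $B$, the columns of $G_T$ have covariance at least $(1-\|\hat v_T\|^2)I\succeq cI$.

A standard Gaussian matrix $G'$ of size $(k-p)\times k$, with $p\ge4$, satisfies
$$\Pr\left(\|(G')^\dagger\|\ge\frac{3r\sqrt k}{p+1}\right)\le r^{-(p+1)}\qquad\text{for } r\ge1$$
(see [6, Proposition 10.4]). Taking $r$ large in terms of $\delta$ gives $\|G_T^\dagger\|\le C_\delta/\sqrt{ns}$ with the required probability. The vector $u'=u-GG_T^\dagger u_T$ then satisfies (c).

It remains to consider $s>c$. Here (a) is trivial and (b) is not asserted. For (c), we do not condition on the solution. For each fixed triple $(B,S,S')$, the space $U_S$ is uniform in $\mathbb R^{B\cup S}$. If $|S'\cap N|\ge c\delta n$, the preceding argument, with $\Sigma=I$ and a larger $C_\delta$, fails with probability at most $\exp(-3n)$. There are at most $8^n$ triples, and $s\le1/\delta$, so (c) follows. ∎
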